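# Sharp convergence rates for the sequential construction of Gaussian processes under constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** The MaxMod algorithm of Bachoc, López-Lopera and Roustant builds a constrained Gaussian process model by adding one knot or one variable at a time. Its mode is known to converge to the optimal constrained interpolant, with no rate, when the constraint set has an interior point in the reproducing kernel Hilbert space. We replace this assumption by a weaker finite-dimensional one, allow for noisy data, and bound the uniform error after $m$ iterations. For smooth kernels the error is $O(m^{-1})$ under boundedness constraints and $O(m^{-1/2})$ under monotonicity or componentwise convexity. More generally, we find the exact worst-case exponent for Hölder classes of kernels in every dimension $D\ge2$. We also obtain dimension-free exponents for Matérn kernels of any smoothness, including those for which the earlier assumption never holds.

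## 1 Introduction

Gaussian process (GP) models often have to respect bounds, monotonicity or convexity. The finite-dimensional models of [10, 12] enforce such constraints on the whole input domain, by interpolating the GP multilinearly between the knots of a tensor grid. Their usual point predictor is the maximum a posteriori (MAP) function, or mode. Bay, Grammont and Maatouk [3, 4] showed that, as the knots become dense, the mode tends to the constrained interpolant $Y_{\rm opt}$ of smallest norm in the reproducing kernel Hilbert space (RKHS).

Tensor grids are expensive, so Bachoc, López-Lopera and Roustant [2] proposed to grow them greedily. Their MaxMod algorithm picks the knot or variable that changes the mode most, with a reward for exploration. Their main result [2, Theorem 3] states that all variables are eventually activated, that the knots become dense, and that the mode converges uniformly to $Y_{\rm opt}$. It gives no rate. It also requires the constraint set to have an interior point in the RKHS. This excludes, for example, monotonicity with the exponential kernel and convexity with the Matérn $3/2$ kernel.

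MaxMod has since been adapted to additive and block-additive models [5, 11]. The closest quantitative work is that of Grammont, Bachoc and López-Lopera [8], on noisy data in dimension one with a $\beta$-Hölder kernel, $\beta\le1$. For a grid size $h$ they obtain an error $O(h^{\beta/4})$, provided that the kernel interpolant of the mode satisfies the constraints. In general their bound involves the distance from this interpolant to the constraint set, and they leave its decay rate open. They allow general convex sets and non-dense knots, which our rates do not address. Related bounds are known for semi-infinite programs in finitely many variables [15], and for conic tightenings of shape constraints with differentiable kernels [1]. We know of no earlier bound in terms of the number of MaxMod iterations.

We strengthen [2, Theorem 3] in three ways, without changing the algorithm.

First, we prove convergence under weaker conditions, for exact and for noisy data (Theorem 3).

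Second, we show that the grid size after $m$ iterations is $O(1/m)$ and that the error is $O(m^{-\gamma})$, for an explicit $\gamma$ (Theorem 4). This rests on error bounds for arbitrary grids (Theorems 1 and 2). For boundedness constraints and $\beta$-Hölder kernels we get $\gamma=\beta/2$, up to $\beta=2$. This doubles the exponent of [8], needs no assumption on the kernel interpolant, and bounds the distance left open there. For the usual kernels and $D\ge2$, the exponents are as follows.

| Kernel | Boundedness | Monotonicity or componentwise convexity |
|---|---|---|
| Squared exponential, or Matérn with $\nu>1$ | $1$ | $1/2$ |
| Matérn with $1/2<\nu\le1$ | any $\gamma<\nu$ | $1/2$ |
| Matérn with $\nu\le1/2$ | any $\gamma<\nu$ | any $\gamma<\nu$ |

Third, we show that our exponent cannot be increased for any of the Hölder classes considered, nor for the squared exponential kernel under a positivity constraint (Theorem 5).

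Several tools are classical. The interior condition on the data comes from constrained interpolation [13]. Our basic error inequality is of the type introduced by Falk [7]. Gaining regularity by comparing a minimizer with its translates follows Savaré [14]. The effect of boundary points on discretization rates was identified by Still [15]. For Matérn kernels we combine these ideas with a shape-preserving smoothing operator on irregular grids (Lemma 4).

Sections 2 and 3 recall the model and the algorithm. Section 4 states the convergence results, Section 5 the lower bounds, and Section 6 concludes. Appendix A compares our conditions with those of [2], and Appendix B contains the remaining proofs.

## 2 Finite-dimensional constrained Gaussian processes

### 2.1 Subdivisions

Let $\Omega=[0,1]^D$, and let $J\subseteq\{1,\dots,D\}$ be a non-empty set of active variables. A *subdivision* is a family $S=(S_j)_{j\in J}$ of finite subsets of $[0,1]$ containing $0$ and $1$. Its knots are the points of $\prod_jS_j$. A *gap* is an interval between consecutive points of some $S_j$, and $h(S)$ is the largest length of a gap. We say that $S'$ *refines* $S$ if $J'\supseteq J$ and $S'_j\supseteq S_j$ for $j\in J$.

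We write $\pi_Sf$ for the piecewise multilinear interpolant of $f$ at the knots, and $E_S$ for the range of $\pi_S$.

### 2.2 Inequality constraints

The constraint set $\mathcal C$ is a set of continuous functions on $\Omega$. The set $\mathcal C_J$ consists of the functions on $[0,1]^J$ that belong to $\mathcal C$ when viewed as functions of all $D$ variables.

**Condition 1 (constraint set).** The set $\mathcal C$ is convex and uniformly closed, and $\pi_S(\mathcal C_J)\subseteq\mathcal C_J$ for all $J$ and $S$.

We call $\mathcal C$ *standard* if it is defined by finitely many inequalities, in the sense of distributions,
$$L_qf\ge c_q,\qquad L_q=\pm\partial_{j_q}^{\,r_q},\quad r_q\in\{0,1,2\},\quad c_q=0\ \text{ if } r_q\ge1 .$$
Its *order* is $r=\max_qr_q$. The three *basic* examples are boundedness in a non-trivial interval ($r=0$), monotonicity in every variable ($r=1$) and componentwise convexity ($r=2$). Combinations, such as positivity with monotonicity in some variables, are standard too.

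A cut of $\pi_Sf$ along a coordinate direction is a convex combination of cuts along grid lines. So for a standard set, $\pi_Sf\in\mathcal C$ is a condition on the divided differences of $f$ along grid lines, and Condition 1 holds. For $f\in C^r(\Omega)$, the integral form of divided differences gives
$$\pi_Sf\in\mathcal C\iff\int L_qf\,dM\ge c_q\quad\text{for all } q \text{ and all } M\in\mathcal M_q(S).\tag{1}$$
Here $\mathcal M_q(S)$ is a finite set of probability measures. For $r_q=0$ they are the Dirac masses at the knots. For $r_q=1$ or $2$, they have a uniform or triangular density on a grid line in direction $j_q$, built on $r_q+1$ consecutive knots.

### 2.3 The maximum a posteriori function

Throughout, $k$ is a continuous, strictly positive definite kernel on $\Omega$, with RKHS $\mathcal H$. Setting the inactive inputs to zero gives a kernel $k_J$ with RKHS $\mathcal H_J$. RKHS norms are written $\|\cdot\|$.

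Fix observation points $x^{(1)},\dots,x^{(n)}\in\Omega$, values $y\in\mathbb R^n$ and a noise variance $\tau\ge0$. Put
$$Af=\big(f(x^{(i)})\big)_{i\le n},\qquad A_Sf=\big(\pi_Sf(x^{(i)}_J)\big)_{i\le n}.$$
If $\tau>0$, let $\Lambda(z)=|z-y|^2/\tau$. If $\tau=0$, let $\Lambda(y)=0$ and $\Lambda=+\infty$ elsewhere. Define
$$u_S=\operatorname*{argmin}_{f\in\mathcal H_J,\ \pi_Sf\in\mathcal C_J}\ \|f\|^2+\Lambda(A_Sf),\qquad \widehat Y_S=\pi_Su_S,$$
$$Y_{\rm opt}=\operatorname*{argmin}_{f\in\mathcal H\cap\mathcal C}\ \|f\|^2+\Lambda(Af).$$
The smallest squared norm of a function with values $\alpha$ at the knots is $\alpha^\top k_J(S,S)^{-1}\alpha$. Hence $\widehat Y_S$ is the mode of [2] when $\tau=0$, and the noisy mode of [8] when $\tau>0$. The function $u_S$ is its kernel interpolant.

## 3 The MaxMod algorithm

A *move* $(i,t)$ turns $S$ into a subdivision $S'$. If $i\in J$, it adds the point $t$ to $S_i$. If $i\notin J$, it activates the variable $i$ with $S'_i=\{0,1\}$. Given $\Delta,\Delta'>0$, the criterion and the reward of [2] are
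$$I_S(i,t)=\frac{\|\widehat Y_{S'}-\widehat Y_S\|^2_{L^2(\Omega)}}{\prod_{j\in J\setminus\{i\}}|S_j|},\qquad R_S(i,t)=\begin{cases}\Delta\operatorname{dist}(t,S_i)&i\in J,\\ \Delta'&i\notin J.\end{cases}$$

Fix an initial subdivision $S^{(0)}$ with active set $J_0$, tolerances $a_m\ge0$, and separations $b_m>0$ such that $2b_m(\max_j|S^{(0)}_j|+m)<1$. At step $m$, a move is *allowed* if it activates a variable or if $\operatorname{dist}(t,S_i^{(m)})\ge b_m$. Bisecting a longest gap is always allowed.

A *run of MaxMod* is any sequence $(S^{(m)})$ in which $S^{(m+1)}$ results from an allowed move $(i^\star,t^\star)$ with
$$(I_{S^{(m)}}+R_{S^{(m)}})(i^\star,t^\star)+a_m\ \ge\ \sup_{(i,t)\text{ allowed}}(I_{S^{(m)}}+R_{S^{(m)}})(i,t).\tag{2}$$
This is Algorithm 1 of [2]. We write $J_m,h_m,\pi_m,A_m,u_m,\widehat Y_m$ for the objects attached to $S^{(m)}$.

## 4 Convergence results

### 4.1 Technical conditions

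We call a bounded linear map $B:\mathcal H_J\to\mathbb R^n$ *qualified* in either of two cases:

- $\tau>0$ and $\mathcal H_J\cap\mathcal C_J\ne\emptyset$;
- $\tau=0$ and $y$ is an interior point of $B(\mathcal H_J\cap\mathcal C_J)\subseteq\mathbb R^n$.

**Condition 2 (feasibility).** The map $A_S$ is qualified for every $S$ that refines $S^{(0)}$.

Taking a subdivision whose knots contain the observation points shows that $A$ is then qualified.

Conditions 1 and 2 follow from the assumptions of [2, Theorem 3], and are strictly weaker. For the usual kernels and the basic constraints, Condition 2 is automatic when $\tau>0$. When $\tau=0$, it holds as soon as the initial model can fit all data vectors near $y$. These facts are proved in Appendix A.

For $\sigma>0$, let $\mathrm{Lip}^\sigma$ be the space of functions whose derivatives of order $p=\lceil\sigma\rceil-1$ are Hölder with exponent $\sigma-p\in(0,1]$.

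**Condition 3 (regularity $\beta\in(0,2]$).** The set $\mathcal C$ is standard of order $r$, and:

1. For $|\alpha|,|\alpha'|\le r$, the derivatives $\partial_x^\alpha\partial_{x'}^{\alpha'}k$ exist and are continuous, and $\partial_{x'}^{\alpha'}k(\cdot,x')$ is bounded in $\mathrm{Lip}^{r+\beta}$ uniformly in $x'$.
2. Some $f_0\in\mathcal H$ satisfies $L_qf_0>c_q$ on $\Omega$ for all $q$.

The function $f_0$ need not fit the data. By a Matérn kernel of smoothness $\nu>0$ we mean a stationary kernel with spectral density proportional to $(1+|\Gamma\xi|^2)^{-\nu-D/2}$, for an invertible matrix $\Gamma$. For the basic constraints, Condition 3 holds with $\beta=2$ for squared exponential kernels, and whenever $\beta<2(\nu-r)$ for Matérn kernels.

### 4.2 Error of the MAP function for general knots

In this subsection all variables are active. No quasi-uniformity of the knots is assumed. Set
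$$\gamma(r,\beta)=\begin{cases}\beta/2&r=0,\\ \min(\beta,1)/2&r=1,2.\end{cases}$$

**Theorem 1 (Hölder kernels).** Assume that $A$ is qualified and that Condition 3 holds, and let $\gamma=\gamma(r,\beta)$. There are $C,h_0>0$ such that every $S$ with $h=h(S)\le h_0$ satisfies
$$\|\widehat Y_S-Y_{\rm opt}\|_\infty+\|u_S-Y_{\rm opt}\|\le Ch^\gamma.\tag{3}$$
Moreover, the RKHS distance from $u_S$ to $\mathcal H\cap\mathcal C$ is at most $Ch^{2\gamma}$.

If, for each $q$ with $r_q\ge1$, we have $L_qY_{\rm opt}>0$ on the two faces $x_{j_q}\in\{0,1\}$, then both bounds hold with $\gamma=\beta/2$.

Theorem 1 needs the derivatives in the constraints to be continuous functionals on $\mathcal H$. The next result does not.

**Theorem 2 (Matérn kernels).** Let $k$ be a Matérn kernel of any smoothness $\nu>0$, let $\mathcal C$ be standard, and assume that $A$ is qualified. Then (3) holds, for suitable $C,h_0>0$, for every $\gamma\in(0,1/2]$ with $\gamma<\nu$.

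### 4.3 Convergence of the MaxMod algorithm

**Theorem 3 (convergence).** Assume Conditions 1 and 2, and $a_m\to0$. In every run of MaxMod, all variables are eventually active and $h_m\to0$. Furthermore, $u_m\to Y_{\rm opt}$ in $\mathcal H$ and $\widehat Y_m\to Y_{\rm opt}$ uniformly.

**Theorem 4 (rates).** Assume Conditions 1 and 2, $a_m=O(1/m)$ and $D\ge2$. Then every run of MaxMod satisfies $h_m=O(1/m)$. Furthermore,
$$\|\widehat Y_m-Y_{\rm opt}\|_\infty+\|u_m-Y_{\rm opt}\|=O(m^{-\gamma})$$
whenever $k$, $\mathcal C$ and $\gamma$ are as in Theorem 1 or Theorem 2.

Both conclusions also hold for $D=1$, in the setting of Theorem 1 if $r+\beta\ge1/2$, and in that of Theorem 2 if $\nu\ge1/2$.

## 5 Lower bounds

**Theorem 5 (sharpness).** Let $D\ge2$ and $\tau=0$. For $r=0,1,2$, let $\mathcal C$ be respectively the set of non-negative, monotone, or componentwise convex functions. Fix $\Delta,\Delta',a>0$ and $a_m=a/(m+1)$, and start with all variables active and $S_j^{(0)}=\{0,\frac12,1\}$. In each case below, there are data with $n\le2$ satisfying Condition 2, and a run of MaxMod whose error $\varepsilon_m=\|\widehat Y_m-Y_{\rm opt}\|_\infty$ behaves as stated.

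(a) For $r=0$ and every kernel $\exp(-\sum_j(x_j-x_j')^2/2\theta_j^2)$, we have $\limsup m\,\varepsilon_m>0$.

(b) For every $r$ and every $\beta\in(0,2]$, some kernel satisfying Condition 3 gives $\limsup m^{\beta/2}\varepsilon_m>0$.

(c) For $r=1,2$, some $C^\infty$ kernel satisfying Condition 3 gives $\limsup m^{1/2}(\log m)\,\varepsilon_m=\infty$.

By Theorems 4 and 5, $\gamma(r,\beta)$ is the exact worst-case exponent of MaxMod under Condition 3, for all $r$, $\beta$ and $D\ge2$.

Condition 2 cannot be replaced by mere existence of the minimizers.

**Proposition 1.** For $D=2$, $\tau=0$ and the non-negativity constraint, there are an analytic kernel, two observations and a run with $a_m=1/(m+1)$ such that $Y_{\rm opt}$ and all modes exist, but $\widehat Y_m$ does not converge uniformly to $Y_{\rm opt}$.

## 6 Conclusion

MaxMod converges under a finite-dimensional feasibility condition. For standard constraints its rate is polynomial in the number of iterations, with an exponent that does not depend on $D$. As there are $N=O(m^D)$ knots at step $m$, the error is $O(N^{-\gamma/D})$.

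The sharpness results have a definite scope. Except for Theorem 5(a), they concern classes of kernels, and we do not claim that Theorem 2 is sharp for a given Matérn kernel. They use exact data and runs permitted by the tolerance in (2). Finally, as in the theory of [2], the data and the covariance parameters are fixed, and the constants depend on them.

## Appendix A. Technical conditions for Theorem 3

Besides our Condition 1, [2, Theorem 3] assumes the following for some sets $\dot{\mathcal C}_J\subseteq\mathcal C_J$ (Conditions 7–9 in the arXiv version).

- For each $S$ refining $S^{(0)}$, some $g\in E_S\cap\dot{\mathcal C}_J$ interpolates the data.
- Functions in $E_{S^{(0)}}$ can take arbitrary values at the observation points.
- On any finite set, each element of $\dot{\mathcal C}_J$ agrees with an RKHS-interior point of $\mathcal H_J\cap\mathcal C_J$.

**Proposition 2.**

1. These assumptions imply Condition 2.
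2. Let $k$ be squared exponential or Matérn, and let $\mathcal C$ be basic. Then Condition 2 holds if $\tau>0$, or if every vector near $y$ is interpolated by an element of $E_{S^{(0)}}\cap\mathcal C_{J_0}$.
3. For a Matérn kernel and a standard set of order $r\ge\nu$, the assumptions of [2] fail for all data.

*Proof.* 1. Take $g$ as above, and an interior point $f$ of $\mathcal H_J\cap\mathcal C_J$ that agrees with $g$ at the knots of $S$. Then $A_Sf=y$. By the second assumption and strict positive definiteness, $A_S$ is onto. It is therefore an open map.

2. The space $\mathcal H_J$ contains all smooth functions in the Matérn case, and all polynomials times a fixed Gaussian in the other. So it is dense in $C^2$. Any $g\in\mathcal C_J$ is a uniform limit of smooth functions satisfying the constraints strictly: mollify $g$, compose with a slight contraction of the cube, and mix with a smooth strictly feasible function. Hence $\mathcal H_J\cap\mathcal C_J$ is uniformly dense in $\mathcal C_J$, which settles the case $\tau>0$. If $\tau=0$, the closure of the convex set $A_S(\mathcal H_J\cap\mathcal C_J)$ contains a neighborhood of $y$. A convex subset of $\mathbb R^n$ has the same interior as its closure.

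3. If $\mathcal H\cap\mathcal C$ had an interior point, it would have a smooth one, $f$. For $r_q=r$, we would get $|L_qg(x)|\le L_qf(x)$ for all smooth $g$ of small norm. But $g\mapsto L_qg(x)$ is unbounded, because $\int\xi_{j_q}^{2r}(1+|\xi|^2)^{-\nu-D/2}d\xi=\infty$. ∎

## Appendix B. Proofs

Constants $C,c>0$ may change from line to line, and do not depend on $S$ or $m$. Since $x\mapsto k(\cdot,x)$ is uniformly continuous into $\mathcal H$, bounded subsets of the RKHS are uniformly bounded and equicontinuous. In particular, $\|A_S-A\|\to0$ as $h(S)\to0$ when all variables are active.

### B.1 Three lemmas on the optimality conditions

**Lemma 1.** Let $B_0$ be qualified. There are $\epsilon,C>0$ such that the following holds whenever $\|B-B_0\|\le\epsilon$ and $\mathcal K\subseteq\mathcal H_J$ is a closed convex set containing $\mathcal H_J\cap\mathcal C_J$. The function $\|f\|^2+\Lambda(Bf)$ has a unique minimizer $w$ on $\mathcal K$, and there is $\lambda\in\mathbb R^n$ with
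$$Bw+\tau\lambda=y,\qquad\langle w,f-w\rangle\ge\lambda\cdot B(f-w)\quad\text{for all }f\in\mathcal K.\tag{4}$$
Every such $\lambda$ satisfies $\|w\|+|\lambda|\le C$. Conversely, any $w\in\mathcal K$ satisfying (4) is the minimizer.

*Proof.* Sufficiency of (4) follows from convexity. If $\tau>0$, then (4) is the first-order condition, and the bounds follow by comparing $w$ with a fixed element of $\mathcal H_J\cap\mathcal C_J$.

Let $\tau=0$. Choose $f_1,\dots,f_{n+1}\in\mathcal H_J\cap\mathcal C_J$ whose images under $B_0$ span a simplex with $y$ in its interior. For $B$ near $B_0$, the convex hull of the $Bf_l$ contains a ball of fixed radius $\varrho$ around $y$. So $w$ exists and $\|w\|\le F:=\max_l\|f_l\|$.

The convex function $z\mapsto\inf\{\|f\|^2/2:f\in\mathcal K,\ Bf=z\}$ is finite near $y$, so it has a subgradient $\lambda$ at $y$. Then $w$ minimizes $\|f\|^2/2-\lambda\cdot Bf$ on $\mathcal K$, which gives (4). For $\lambda\neq0$, test (4) with a convex combination $f$ of the $f_l$ such that $Bf=y+\varrho\lambda/|\lambda|$. This yields $\varrho|\lambda|\le2F^2$. ∎

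Under Condition 1, the lemma applies to $u_S$, with $B=A_S$ and $\mathcal K=\{f:\pi_Sf\in\mathcal C_J\}$. We write $\lambda_S$, or $\lambda_m$, for a multiplier.

**Lemma 2.** Assume Condition 1. Let $(S^{(m)})$ be nested subdivisions with a fixed active set, such that $A_m$ converges to a qualified map. Then $V_m=\|u_m\|^2+\tau|\lambda_m|^2$ is eventually bounded, and for large $m$ and $m'\ge m$,
$$\|u_{m'}-u_m\|^2\le V_{m'}-V_m+C\,|(A_{m'}-A_m)u_{m'}|.\tag{5}$$
The sequence $(u_m)$ converges in the RKHS. If all variables are active and $h_m\to0$, its limit is $Y_{\rm opt}$, and $\widehat Y_m\to Y_{\rm opt}$ uniformly.

*Proof.* Boundedness follows from Lemma 1. As $\pi_mu_{m'}=\pi_m\pi_{m'}u_{m'}\in\mathcal C_J$, we may test (4) for $u_m$ with $f=u_{m'}$:
$$\|u_{m'}\|^2-\|u_m\|^2\ge\|u_{m'}-u_m\|^2+2\lambda_m\cdot A_m(u_{m'}-u_m).$$
We have $A_m(u_{m'}-u_m)=(A_m-A_{m'})u_{m'}+\tau(\lambda_m-\lambda_{m'})$ and $2\lambda_m\cdot(\lambda_m-\lambda_{m'})\ge|\lambda_m|^2-|\lambda_{m'}|^2$. This proves (5).

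The last term of (5) tends to zero as $m\to\infty$, uniformly in $m'$. Hence $\liminf V_m\ge\limsup V_m$. So $V_m$ converges, and $(u_m)$ is Cauchy by (5).

In the dense case, $\widehat Y_m$ and $u_m$ have the same uniform limit, which therefore lies in $\mathcal C$. Pass to the limit in (4), for $f\in\mathcal H\cap\mathcal C$, along a subsequence on which $\lambda_m$ converges. This identifies the limit as $Y_{\rm opt}$. ∎

From now on, $u=Y_{\rm opt}$ and $\lambda$ is a multiplier for $u$. Put $e=u_S-u$ and
$$\ell(f)=\langle u,f\rangle-\lambda\cdot Af .$$
By (4), $\ell(v-u)\ge0$ for all $v\in\mathcal H\cap\mathcal C$.

**Lemma 3.** Assume Condition 1 and that $A$ is qualified. If $h(S)$ is small, then for all $v\in\mathcal H\cap\mathcal C$,
$$\|e\|^2\le\ell(v-u_S)+C\|u-\pi_Su\|_\infty+C\|u_S-\pi_Su_S\|_\infty .$$

*Proof.* Testing (4) for $u_S$ with $f=u$ gives $\langle u_S,e\rangle\le\lambda_S\cdot A_Se$. The inequality $\ell(v-u)\ge0$ gives $-\langle u,e\rangle\le\ell(v-u_S)-\lambda\cdot Ae$. Add the two. From $A_Su_S+\tau\lambda_S=Au+\tau\lambda$ we get
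$$\lambda_S\cdot A_Se-\lambda\cdot Ae=-\tau|\lambda-\lambda_S|^2+\lambda_S\cdot(A-A_S)u-\lambda\cdot(A-A_S)u_S .$$
The multipliers are bounded by Lemma 1. ∎

### B.2 Proof of Theorem 1

*Uniform regularity.* By Condition 3, $\mathcal H$ embeds in $C^r$, and $L_qf(x)=\langle f,\Phi_q(x)\rangle$, where $\Phi_q(x)$ is obtained by applying $L_q$ to the second argument of $k(\cdot,x)$. By (1), $u_S$ solves a problem with finitely many affine constraints. The Karush–Kuhn–Tucker conditions give
$$u_S=A_S^*\lambda_S+\sum_q\int\Phi_q\,d\mu_q,\qquad\int(L_qu_S-c_q)\,d\mu_q=0,$$
where $\mu_q$ is a non-negative combination of elements of $\mathcal M_q(S)$. This $\lambda_S$ satisfies (4), so $u_S$ and $\lambda_S$ are bounded.

Let $\sigma=\min_{q,x}(L_qf_0(x)-c_q)>0$. Then
$$\sigma\sum_q\mu_q(\Omega)\le\sum_q\int L_q(f_0-u_S)\,d\mu_q=\langle u_S-A_S^*\lambda_S,\,f_0-u_S\rangle\le C .$$
So $u_S$ is bounded in $\mathrm{Lip}^{r+\beta}$, uniformly in $S$. By Lemma 2, $u$ is a uniform limit of such functions, and obeys the same bound. Since $\beta\le2$,
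$$\|u-\pi_Su\|_\infty+\|u_S-\pi_Su_S\|_\infty\le Ch^\beta.\tag{6}$$

*Constraint violation.* We claim that
$$L_qu_S\ge c_q-Ch^{2\gamma}\quad\text{on }\Omega.\tag{7}$$
For $r_q=0$, this follows from (6). For $r_q\ge1$, each point of $\Omega$ is within $Ch$ of the whole support of some $M\in\mathcal M_q(S)$, and $L_qu_S$ is uniformly Hölder with exponent $\min(\beta,1)$. So (7) follows from (1).

*Conclusion.* By (7), $v=(1-\epsilon)u_S+\epsilon f_0$ lies in $\mathcal C$ for $\epsilon=Ch^{2\gamma}/\sigma$. We have $\|v-u_S\|\le Ch^{2\gamma}$, which is the distance bound. Lemma 3 and (6) give $\|e\|^2\le Ch^{2\gamma}$. Finally, $\widehat Y_S-u=e+(\pi_Su_S-u_S)$, which proves (3).

*Inactive faces.* It suffices to prove (7) with $2\gamma=\beta$, for $\beta\in(1,2]$ and $r_q\ge1$. By (1) and Taylor's formula, $L_qu_S\ge-Ch^\beta$ at the barycenter of each $M\in\mathcal M_q(S)$. These barycenters form a tensor grid with gaps at most $h$. Multilinear interpolation extends the bound to the convex hull of this grid. The remaining points are within $h$ of the faces $x_{j_q}\in\{0,1\}$. There $L_qu_S>0$ for small $h$, since $L_qu_S\to L_qu$ uniformly by the first part. ∎

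### B.3 Proof of Theorem 2

Here $u_S$ need not be differentiable, so we build the comparison function $v$ by smoothing its values at the knots. Plain mollification of $\pi_Su_S$ preserves the constraints, but does not map polynomials to polynomials, which we need for stability in $\mathcal H$. The next lemma corrects this.

Let $\rho$ be a smooth even probability density, positive on $(-1,1)$ and zero elsewhere. We write $\rho_\delta$ for $\delta^{-1}\rho(\cdot/\delta)$ and for its tensor powers.

**Lemma 4.** Fix an integer $n_0\ge1$. There is $K\ge1$ such that, if $\delta=Kh(S)\le1/4$, there is a linear map $Q:C(\Omega)\to C^\infty([\delta,1-\delta]^D)$ with the following properties.

1. If $\pi_Sf$ satisfies a standard inequality on $\Omega$, then $Qf$ satisfies it on $[\delta,1-\delta]^D$.
2. $Qp=\rho_\delta*p$ for all polynomials $p$ of degree at most $n_0$.
3. $|\partial^\alpha Qf(x)|\le C_\alpha\delta^{-|\alpha|}\sup\{|f(x')|:|x'-x|_\infty\le2\delta\}$.

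*Proof.* First let $D=1$. Write $\pi=\pi_S$, and $\mathbb P$ for the polynomials of degree at most $n_0$. The constants below do not depend on $K$.

Take a smooth partition of unity $\psi_l(x)=\psi(4x/\delta-l)$, with $\psi_l$ supported in $U_l=[(l-1)\delta/4,(l+1)\delta/4]$. Keep the indices for which $U_l$ meets $[\delta,1-\delta]$. The $L^2(U_l)$-projection $\Pi_l$ onto $\mathbb P$ satisfies $\|\Pi_lg\|_{L^\infty(U_l)}\le C\delta^{-1}\int_{U_l}|g|$.

Let $p\in\mathbb P$. By scaling, $|p''|\le C\delta^{-2}\|p\|_{L^\infty(U_l)}$ within distance $2\delta$ of $U_l$. Hence, at the points of $[0,1]$ within $\delta$ of $U_l$,
$$|p-\pi p|\le CK^{-2}\|p\|_{L^\infty(U_l)}.\tag{8}$$
For large $K$, the map $\Pi_l\pi$ is therefore invertible on $\mathbb P$, with inverse of norm at most $2$ in $L^\infty(U_l)$. Define
$$P_l=(\Pi_l\pi|_{\mathbb P})^{-1}\Pi_l\pi,\qquad G_lf=\psi_l\cdot\big(\rho_\delta*(P_lf-\pi P_lf)\big),\qquad Qf=\rho_\delta*\pi f+\sum_lG_lf .$$
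As $P_lp=p$ on $\mathbb P$, property 2 holds. By (8),
$$|(G_lf)^{(j)}|\le C_jK^{-2}\delta^{-j-1}\int_{U_l}|\pi f|,\tag{9}$$
which gives property 3.

Suppose that $\kappa=(\pi f)^{(j)}$ is a non-negative measure, with $j\in\{0,1,2\}$. By Taylor's formula there is a polynomial $p$ of degree less than $j$ (zero if $j=0$) with $\int_{U_l}|\pi f-p|\le\delta^j\kappa(U_l)$. Since $G_l$ annihilates affine functions, (9) gives
$$|(G_lf)^{(j)}|\le CK^{-2}\delta^{-1}\kappa(U_l).$$
A point $x$ lies in at most three intervals $U_l$, all contained in $[x-\delta/2,x+\delta/2]$. On the other hand,
$$(\rho_\delta*\pi f)^{(j)}(x)\ge c\,\delta^{-1}\kappa([x-\delta/2,x+\delta/2]).$$
So $(Qf)^{(j)}\ge0$ if $K$ is large. As $Q$ is linear and preserves constants, property 1 follows.

We can write $Qf=\sum_{t}f(t)w_t$, summing over the knots, with $w_t\ge0$ and $\sum_tw_t=1$. For general $D$, take the tensor product of these operators. Properties 2 and 3 carry over. A cut of $Qf$ in a coordinate direction is a convex combination of univariate smoothings of $f$ along grid lines, which gives property 1. ∎

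*Proof of Theorem 2.* Let $s=\nu+D/2$. The RKHS of $k$ on $\mathbb R^D$ is $H^s(\mathbb R^D)$, with $\|f\|^2=c\int(1+|\Gamma\xi|^2)^s|\hat f|^2$. We identify $u$, $u_S$ and $e$ with their extensions of minimal norm. Then $\langle u,f\rangle$ and $\ell(f)$ depend only on $f|_\Omega$. Since $\gamma<\nu$, the space $H^s$ embeds in $\mathrm{Lip}^\gamma$.

*Step 1: regularity of $u$.* For $0<\epsilon\le1/2$ and $z\in[0,\epsilon]^D$, the map $T_z(x)=(1-\epsilon)x+z$ sends $\Omega$ into itself, so $u\circ T_z\in\mathcal C$. A change of variables in the Fourier integral gives $\|u\circ T_z\|^2\le(1-\epsilon)^{-D}\|u\|^2$. If $u$ is $\theta$-Hölder on $\Omega$, with $\theta\le1$, then
$$2\ell(u\circ T_z-u)+\|u\circ T_z-u\|^2=\|u\circ T_z\|^2-\|u\|^2-2\lambda\cdot A(u\circ T_z-u)\le C\epsilon^\theta.\tag{10}$$
Both terms on the left are non-negative. Comparing $T_z$ with $T_0$ and undoing the dilation, we get $\|u(\cdot+z)-u\|^2\le C\epsilon^\theta$.

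Take $z$ to be $\epsilon$ times a basis vector, average over $\epsilon\in(0,1/\Xi)$, and sum over the basis vectors. By Plancherel's theorem,
$$\int_{|\xi|>\Xi}(1+|\xi|^2)^s|\hat u|^2\le C\,\Xi^{-\theta}\qquad(\Xi\ge2).\tag{11}$$
So $u\in H^{s+t}$ for all $t<\theta/2$. Fix $\gamma'\in(\gamma,\nu)$. By Sobolev embedding, we may replace $\theta$ by $\min(2\gamma,\gamma'+\theta/2)$. Starting from $\theta=\gamma$, finitely many repetitions reach $\theta=2\gamma$.

Thus $u$ is $2\gamma$-Hölder, and (10) and (11) hold with $\theta=2\gamma$. Take $Q$ and $\delta=Kh$ from Lemma 4, with $n_0\ge s+1$. Split $u=u^\flat+u^\sharp$ into the frequencies below and above $1/\delta$. Summing (11) over dyadic shells gives
$$\|u^\sharp\|_{H^s}\le C\delta^\gamma,\qquad\|u^\flat\|_{H^{s+t}}\le C_t\,\delta^{\gamma-t}\quad(t>\gamma).\tag{12}$$

*Step 2: the comparison function.* Let $T(x)=(1-2\delta)x+(\delta,\dots,\delta)$ and $v=(Qu_S)\circ T$. By Lemma 4, $v$ is smooth on $\Omega$ and belongs to $\mathcal H\cap\mathcal C$. Put
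$$Gf=(\rho_\delta*f)\circ T,\qquad\mathcal Rf=(Qf)\circ T-Gf .$$
Then
$$v-u_S=(Gu-u)+w,\qquad w=(Ge-e)+\mathcal Ru_S .$$
The function $Gf$ is an average of the functions $f\circ T_z$ with $\epsilon=2\delta$. So (10) gives $\ell(Gu-u)\le C\delta^{2\gamma}$.

Let $\eta=\delta^\gamma+\|e\|$ and $t_0=\min(1,s)>\gamma$. We claim that
$$\|w\|_{H^s(\Omega)}\le C\eta,\qquad\|w\|_{H^{s-t_0}(\Omega)}\le C\delta^{t_0}\eta,\qquad\|w\|_{L^\infty(\Omega)}\le C\delta^\gamma\eta.\tag{13}$$

For $\sigma\ge0$, the map $G-\mathrm{Id}$ is uniformly bounded from $H^\sigma(\mathbb R^D)$ to $H^\sigma(\Omega)$. Integrating $\nabla f$ along the segment from $x$ to $T_zx$ shows that it has norm $O(\delta)$ from $H^{\sigma+1}(\mathbb R^D)$ to $H^\sigma(\Omega)$. By interpolation, $Ge-e$ satisfies the first two bounds of (13).

For $\mathcal R$, we use the Bramble–Hilbert lemma in its fractional form [6], combined with Sobolev embedding. On a cube $U$ of side $5\delta$, and for $D/2<t\le n_0$, it gives
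$$\inf_{\deg p\le n_0}\|f-p\|_{L^\infty(U)}\le C\delta^{t-D/2}|f|_{H^t(U)} .$$
The operator $Q-\rho_\delta*$ annihilates these polynomials and satisfies property 3 of Lemma 4. Cover $[\delta,1-\delta]^D$ by grid cubes of side $\delta$, and sum over the concentric cubes of side $5\delta$, which have bounded overlap. This gives
$$\|\mathcal Rf\|_{H^\sigma(\Omega)}\le C\delta^{t-\sigma}\|f\|_{H^t}$$
for integers $\sigma\ge0$, and then for real $\sigma\ge0$ by interpolation. Apply it to $u^\flat$ with $t=s+1$, and to $u^\sharp+e$ with $t=s$. By (12), $\mathcal Ru_S$ satisfies the first two bounds of (13).

Finally, $Gf-f$ and $\mathcal Rf$ are bounded by a constant times the oscillation of $f$ over distances $O(\delta)$. This oscillation is $O(\delta^{2\gamma})$ for $u$ and $O(\delta^\gamma\|e\|)$ for $e$. So (13) is proved. The same argument bounds the two interpolation errors in Lemma 3 by $C\delta^\gamma\eta$.

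*Step 3: conclusion.* Extend $w|_\Omega$ to $\mathbb R^D$ by an operator that is bounded on both $H^s$ and $H^{s-t_0}$. By the Cauchy–Schwarz inequality in the Fourier domain, (12) and (13),
$$|\ell(w)|\le C\|u^\sharp\|_{H^s}\|w\|_{H^s}+C\|u^\flat\|_{H^{s+t_0}}\|w\|_{H^{s-t_0}}+C\|w\|_{L^\infty(\Omega)}\le C\delta^\gamma\eta .$$
Lemma 3 now gives $\|e\|^2\le C\delta^\gamma(\delta^\gamma+\|e\|)$. Hence $\|e\|\le Ch^\gamma$, and (3) follows. ∎

### B.4 Proofs of Theorems 3 and 4

*Proof of Theorem 3.* The sets $J_m$ are equal to some $J$ for $m\ge m_0$. From then on, each step inserts a point, at a distance $d_m$ from the existing points of its variable. In a given variable, the points inserted with $d_m\ge\epsilon$ are $\epsilon$-separated from each other and from $0$. Hence
$$\#\{m\ge m_0:d_m\ge\epsilon\}\le D/\epsilon,\tag{14}$$
and $d_m\to0$.

For each $i\le n$ and $j\in J$, the left and right neighbors of $x_j^{(i)}$ in $S_j^{(m)}$ are monotone in $m$, so they converge. Add all these limits to $S^{(m_0)}$ to get a subdivision $S'$. No point of $S'_j$ lies strictly between the two limits attached to $x_j^{(i)}$. So the interpolation weights at the observation points, viewed as probability measures, converge weakly to those of $S'$. Hence $A_m\to A_{S'}$ in norm. This limit is qualified by Condition 2, so Lemma 2 applies.

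Let $\omega$ be a concave modulus of continuity shared by all $u_m$. Suppose that $f$ has modulus $\omega$ and that step $m$ splits a gap of length $g$. The function $(\pi_{m+1}-\pi_m)f$ is piecewise multilinear and vanishes at the old knots. Evaluating it at the new knots gives
$$\|(\pi_{m+1}-\pi_m)f\|_\infty\le\omega(d_m)+\frac{d_m}{g}\,\omega(g)\le2\omega(d_m).\tag{15}$$
Therefore
$$\|\widehat Y_{m+1}-\widehat Y_m\|_\infty\le C\|u_{m+1}-u_m\|+2\omega(d_m)\to0.\tag{16}$$

Let $I_m$ be the criterion of the move chosen at step $m$. By (16), $I_m\to0$. Comparing this move in (2) with the bisection of a longest gap, we get
$$\tfrac12\Delta h_m\le I_m+\Delta d_m+a_m\to0.\tag{17}$$
If a variable were inactive, (2) would also give $\Delta'\le I_m+\Delta d_m+a_m$, which is impossible. So all variables are active and $h_m\to0$. Lemma 2 concludes. ∎

*Proof of Theorem 4.* By Theorems 1 to 3, it suffices to show that $h_m=O(1/m)$.

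Let $D\ge2$. Once all variables are active, the denominator of $I_m$ is at least $1/h_m$. By (16), $I_m\le\Delta h_m/4$ for large $m$, so (17) gives $h_m\le4d_m+C/m$. By (14), for large $p$ some $m\in[p,2p]$ has $d_m<D/p$. Hence $h_{2p}\le h_m\le C/p$.

Let $D=1$. We may take $\omega(t)=C\sqrt t$, by the regularity shown in Section B.2, or because $H^1\subset\mathrm{Lip}^{1/2}$. By (16) and (17),
$$h_m\le C\big(\|u_{m+1}-u_m\|^2+d_m+1/m\big).$$
By (14), at least $p/2$ indices $m\in[p,2p)$ have $d_m<2/p$. Summing over them, and then using (5) and (15), we get
$$p\,h_{2p}\le C+C\sum_{m=p}^{2p-1}\|u_{m+1}-u_m\|^2\le C+C\sum\nolimits'\sqrt{d_m}.$$
The last sum runs over the steps in $[p,2p)$ that split a gap with an observation point in its interior, since $A_{m+1}=A_m$ at the other steps.

Each such step shortens the gap around that point by at least $d_m$, or makes the point a knot. So $\sum'd_m\le nh_p$, and the Cauchy–Schwarz inequality gives $2p\,h_{2p}\le C+C\sqrt{p\,h_p}$. Thus $p\,h_p$ is bounded along powers of two. As $h_m$ is non-increasing, $h_m=O(1/m)$. ∎

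### B.5 Proofs of Theorem 5 and Proposition 1

We first build examples on $[0,1]$, with $\mathcal C=\{f^{(r)}\ge0\}$ and uniform grids of dyadic step $h$. Step 4 turns them into runs of MaxMod.

*Step 1: the setting.* The observation points will be knots. Let $\mathcal H_0$ be the subspace of $\mathcal H$ that vanishes at them. It will always have a $C^\infty$ kernel. Let $\Phi(t)\in\mathcal H_0$ represent $f\mapsto f^{(r)}(t)$.

Suppose that $u\in\mathcal H$ has $W:=u^{(r)}\ge0$, and that a finite measure $\mu\ge0$ carried by $\{W=0\}$ satisfies
$$\langle u,f\rangle=\int f^{(r)}d\mu\qquad(f\in\mathcal H_0).\tag{18}$$
Then $u=Y_{\rm opt}$ for the data $y=Au$. By (1), $e_h=u_S-u$ minimizes
$$\mathcal E(f)=\|f\|^2+2\int f^{(r)}d\mu\quad\text{over } f\in\mathcal H_0\text{ with }\int(W+f^{(r)})\,dM\ge0\text{ for all }M.\tag{19}$$

For (a), observe at $\frac12$ and $1$, and set $\mu=\delta_{1/3}$. Let $u=k(\cdot,\frac13)+c_1k(\cdot,\frac12)+c_2k(\cdot,1)$, with $u(\frac13)=u'(\frac13)=0$. Up to a positive factor, the three terms are real exponentials. A non-zero combination of $p$ real exponentials has at most $p-1$ zeros, counted with multiplicity. So $c_1,c_2$ exist, the zero at $\frac13$ is exactly double, and there is no other. The first term dominates at $-\infty$, so $u\ge0$. Equation (18) is clear. Condition 2 follows from Proposition 2, as $y>0$.

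For (b) and (c), we prescribe $W$ and $\mu$ and observe at $0$. Given $1\ge v_1\ge v_2\ge\dots>0$, let
$$\mathcal H_0=\Big\{f=\sum_{j\ge1}c_jx^j:\ \|f\|^2=\sum_j(j!\,c_j/v_j)^2<\infty\Big\}.$$
If $r=0$, take $u=W$, where we will have $W(0)>0$. If $r\ge1$, take any $u>0$ with $u^{(r)}=W$. Set $u_0=u-\int\Phi\,d\mu$, and let $k$ be the kernel of $\mathcal H_0$ plus $u_0(x)u_0(x')$.

As $u_0(0)>0$, we have the orthogonal sum $\mathcal H=\mathbb Ru_0\oplus\mathcal H_0$. So $k$ is strictly positive definite and (18) holds. The positive multiples of $u$ give Condition 2. If $W\in\mathrm{Lip}^\beta$, Condition 3 holds with $f_0=u+\epsilon x^{\max(r,1)}$, for $\epsilon>0$.

In all cases, Theorem 1 gives $\|e_h\|\to0$. By (6), $\widehat Y_S-u=e_h+O(h^\beta)$ uniformly. So it suffices to bound $\|e_h\|_\infty$ from below.

*Step 2: one contact point, for (a) and (b).* Here $\mu=\delta_{t_*}$ with $t_*=\frac13$, and $W$ vanishes only at $t_*$. In (b) we take all $v_j=1$.

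The optimality conditions for (19) give $e_h=\int\Phi\,d(\mu_h-\mu)$, where $\mu_h$ is a non-negative combination of the $M$ whose constraint is active. Since $e_h\to0$, the support of $\mu_h$ shrinks to $t_*$. With $m_p=\int(t-t_*)^pd\mu_h$, Taylor's formula gives
$$e_h=(m_0-1)\Phi(t_*)+m_1\Phi'(t_*)+\tfrac12m_2\Phi''(t_*)+o(m_2).$$
The three vectors are linearly independent, because functions in $\mathcal H_0$ have arbitrary finite jets at $t_*$. Hence
$$\|e_h\|_\infty\asymp\|e_h\|\asymp|m_0-1|+|m_1|+m_2,\tag{20}$$
and $m_0\to1$.

Put $\varrho=h^{\beta/2}$, with $\beta=2$ in (a). Suppose, for a contradiction, that $\|e_h\|=o(\varrho)$. The active measures minimize $\int Z\,dM$ among all $M$, where
$$Z(t)=W(t)+e_h^{(r)}(t)-e_h^{(r)}(t_*)=W(t)+o(\varrho)\,|t-t_*| .$$
We show that $|m_1|\ge c\varrho$ along a sequence of steps $h$, contradicting (20).

*The case $\beta=2$.* In (b), take $W=(t-t_*)^2$. In both (a) and (b), $W\ge c(t-t_*)^2$, so the minimizing $M$ lie within $O(h)$ of $t_*$. For such $M$, with barycenter $\bar t_M$,
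$$\int Z\,dM=\tfrac12W''(t_*)\big((\bar t_M-t_*)^2+\operatorname{Var}M\big)+o(h^2).$$
The variance does not depend on $M$. The two barycenters closest to $\frac13$ are at distances $h/3$ and $2h/3$ if $r\in\{0,2\}$, and $h/6$ and $5h/6$ if $r=1$. So only the closest can be active, and $|m_1|\ge m_0h/6$.

*The case $\beta<2$.* Choose dyadic $h_l\downarrow0$ so that $z_l=h_l^{\beta/2}/16$ satisfies $h_l\le z_l/8$ and $z_{l+1}\le h_l/16$. Let $\psi$ be smooth, with values in $[0,1]$, equal to $1$ on $[1,2]$ and supported in $[\frac12,4]$. Set
$$W(t_*+t)=t^2+|t|^\beta\Big(1-\sum_l\psi(t/z_l)\Big).$$
The bumps have disjoint supports. For $p\le2$, the $p$-th derivative of the second term is $O(|t|^{\beta-p})$, so $W\in\mathrm{Lip}^\beta$.

Take $h=h_l$, and measure positions from $t_*$. If the support of $M$ meets $\{t\le z_l/4\}$, it lies in $\{t\le z_l/2\}$. On that set all bumps vanish for $|t|\ge h/4$. Every $M$ gives mass at least $\frac12$ to $\{|t|\ge h/4\}$, since it is a Dirac mass at a knot or has density at most $1/h$. As $t^2-o(\varrho)|t|\ge-o(\varrho^2)$, such an $M$ has
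$$\int Z\,dM\ge\tfrac12(h/4)^\beta-o(\varrho^2)\ge\varrho^2/32-o(\varrho^2).$$
Some other $M$ is supported in $[z_l,2z_l]$, and has $\int Z\,dM\le\varrho^2/64+o(\varrho^2)$. So all active measures lie in $\{t>z_l/4\}$, and $m_1\ge m_0\varrho/64$.

In both cases we conclude that $\limsup h^{-\beta/2}\|e_h\|_\infty>0$.

*Step 3: contact at the boundary, for (c).* Let $W\ge0$ be smooth, with $W(t)=t$ on $[0,\frac14]$ and $W=0$ on $[\frac12,1]$. Let $\mu$ be $\delta_0$ plus Lebesgue measure on $[\frac12,1]$. Put $\epsilon=rh/2$, the barycenter of the leftmost $M$.

For an integer $L$, choose $K_L\ge1$ such that $|P(0)|\le K_L\int_{1/2}^1|P|$ for all polynomials $P$ of degree at most $L$. Put $\eta=1/(4K_L)$. Choose a polynomial $p$ with $p(0)=0$ and $p^{(r)}(t)=\eta-(1+\eta)(1-t)^N$, with $N$ so large that $p^{(r)}\ge0$ on $[\frac18,1]$. Neither $\eta$ nor $p$ depends on $(v_j)$. We claim that
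$$h\le\eta/324\ \text{ and }\ \epsilon\|p\|^2\le\eta\quad\Longrightarrow\quad\|e_h\|\ge\frac{\eta\epsilon}{3v_{L+1}}.\tag{21}$$

Each $M$ is supported in $[0,\frac14]$, in which case $\int W\,dM\ge\epsilon$, or in $[\frac18,1]$. Since $p^{(r)}\ge-1$, the function $\epsilon p$ is feasible in (19). Hence
$$\mathcal E(e_h)\le\mathcal E(\epsilon p)\le-2\epsilon+2\eta\epsilon .$$

Let $E=e_h^{(r)}$, so that $\|E'\|_\infty\le3\|e_h\|$. The constraints in (19) give $E(0)+\epsilon\ge-6h\|e_h\|$, and $E\ge-6h\|e_h\|$ on $[\frac12,1]$. With $X=|E(0)+\epsilon|+\int_{1/2}^1|E|$, it follows that
$$\mathcal E(e_h)+2\epsilon\ge\|e_h\|^2-36h\|e_h\|+2X\ge2X-324h^2 .$$
So $X\le\eta\epsilon+162h^2\le2\eta\epsilon$.

Let $\vartheta$ be the supremum norm of the part of $E$ coming from the powers $x^j$ of $e_h$ with $j>L$. Then $\vartheta\le3v_{L+1}\|e_h\|$. By the definition of $K_L$,
$$\epsilon\le|E(0)+\epsilon|+|E(0)|\le K_LX+2K_L\vartheta\le\epsilon/2+2K_L\vartheta .$$
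Thus $\vartheta\ge\eta\epsilon$, which proves (21).

We now choose the weights. Let $L_1=2$. Let $\eta_l$ and $p_l$ correspond to $L_l$, and take $L_{l+1}>\max(L_l,\deg p_l)$. Let $B_l$ be the norm of $p_l$ when all $v_j=1$. For dyadic $h_l$ and $\epsilon_l=rh_l/2$, set
$$v_1=v_2=1,\qquad v_j=B_l\sqrt{\epsilon_l/\eta_l}\quad\text{for }L_l<j\le L_{l+1}.$$
Take $h_l\le\eta_l/324$, decreasing fast enough that $(v_j)$ is non-increasing. Then $\epsilon_l\|p_l\|^2\le\eta_l$, and (21) gives
$$\|e_{h_l}\|\ge\frac{\eta_l^{3/2}\sqrt{\epsilon_l}}{3B_l}.$$
Since $\eta_l$ and $B_l$ do not depend on the $h_l$, we can also arrange that $g_l=h_l^{-1/2}\log(1/h_l)\,e_{h_l}$ satisfies $\|g_l\|\to\infty$.

If $\|g_l\|_\infty$ is unbounded, the example is complete. Otherwise, the uniform boundedness principle gives $\varphi\in\mathcal H_0$ with $\langle g_l,\varphi\rangle$ unbounded. This $\varphi$ cannot represent a finite combination of point evaluations.

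Let $\chi\ne0$ be smooth and supported in $[\frac18,\frac3{16}]$. The map $f\mapsto\tilde f=f+\langle f,\varphi\rangle\chi$ is injective on $\mathcal H_0$, because $\chi$ is not analytic. Repeat Step 1 with its image in place of $\mathcal H_0$, normed by $\|\tilde f\|=\|f\|$. The new kernel is $C^\infty$. It is strictly positive definite by the property of $\varphi$ just noted. Condition 3 holds with $f_0$ equal to $u$ plus a small multiple of $\widetilde{x^r}$, since $W>0$ on the support of $\chi$.

In terms of $f$, the objective of (19) is unchanged, since $\chi$ vanishes near the support of $\mu$. Only the constraints that meet the support of $\chi$ change. For $h\le\frac1{32}$, they hold in both problems throughout a fixed ball around $f=0$, because $W\ge\frac1{16}$ on their supports. As $e_h\to0$, convexity shows that the new minimizer is $\tilde e_h$ for small $h$. Finally, $\|\tilde g_l\|_\infty$ is unbounded.

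*Step 4: runs of MaxMod.* Write points of $\Omega$ as $(x,z)$, with $z\in[0,1]^{D-1}$, and use the kernel $k(x,x')k'(z,z')$. In (a), $k'$ is the remaining squared exponential factor. In (b) and (c), $k'(z,z')=e^{z\cdot z'}$, so that $k'(\cdot,0)=1$. Place the observations on the line $z=0$.

The map $g\mapsto g\otimes k'(\cdot,0)$ is an isometry, and $f\mapsto f(\cdot,0)$ is a contraction. Both preserve the data and the exact and discretized constraints. So on the line $z=0$, the functions $Y_{\rm opt}$ and $\widehat Y_S$ equal their univariate versions. Condition 2 is inherited. In (b) and (c), Condition 3 holds with the function $f_0(x)\,k'(z,(1,\dots,1))$.

Consider the sequence that always bisects a longest gap. It maximizes the reward at every step, and $h_m\le C/(m+1)$. As the observation points are knots, $Y_{\rm opt}$ is feasible for every $S$ refining $S^{(0)}$, so $\|u_S\|\le\|Y_{\rm opt}\|$. Since $D\ge2$,
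$$\sup_{i,t}I_{S^{(m)}}(i,t)\le C\|Y_{\rm opt}\|^2h_m .$$
The set $\mathcal C$ is a cone, so multiplying $y$ by a positive constant multiplies $Y_{\rm opt}$ and all modes by that constant. For a small constant the supremum is at most $a_m$ for all $m$, and the sequence satisfies (2). It passes through each uniform dyadic grid, at a step $m\asymp1/h$. Steps 2 and 3 now give (a), (b) and (c). ∎

*Proof of Proposition 1.* Let $u_0(x)=(x_1+x_2-\frac23)^2$ and $k(x,x')=u_0(x)u_0(x')+e^{x\cdot x'}-1$. Then $\mathcal H$ contains all polynomials, and $u_0$ is orthogonal to the elements that vanish at the origin. Observe $u_0$ at $(0,0)$ and $(\frac13,\frac13)$. Then $Y_{\rm opt}=u_0$.

Start from the uniform grid of step $\frac14$. For a refinement $S$, let $t_j^-\le\frac13\le t_j^+$ be the neighbors of $\frac13$ in $S_j$. A bounded positive multiple of $\sum_j(x_j-t_j^-)(x_j-t_j^+)$ is feasible. So the $u_S$ exist and are bounded in $\mathcal H$, hence in $C^3$. As in Step 4, bisection is a run of MaxMod after multiplying $y$ by a small constant $c>0$.

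In this run, $\frac13$ is never inserted. Non-negativity at the knots and $\widehat Y_m(\frac13,\frac13)=0$ force $u_m$ to vanish at the four corners of the cell containing $(\frac13,\frac13)$. So $\partial_1\partial_2u_m$ vanishes somewhere in this cell. If $\widehat Y_m$ converged uniformly to $cu_0$, the $C^3$ bound would give $u_m\to cu_0$ in $C^2$. This is impossible, since $\partial_1\partial_2u_0=2$. ∎
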